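# How Many Queries Does It Take to Fool a Deep Random Network? — A Dual Kernel Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Random ReLU networks of constant depth have adversarial examples, and one gradient step finds them. It has been unknown whether such examples remain easy to find as the depth grows. We determine the query complexity of this task for sufficiently wide networks with input dimension $d$ and depth $L$. For feedforward networks (FFNets), $\Theta(L^2)$ queries are necessary and sufficient when $1\ll L\ll\sqrt d$. When $\sqrt d\ll L\ll\sqrt{d\log d}$, the number of queries is $d^{\exp((a+o(1))L^2/d)}$, where $a$ is an explicit function of the success probability. The lower bounds hold for adaptive, computationally unbounded attackers who know all hidden weights and receive exact values and gradients. The matching attacks use only nonadaptive function values. Scaled residual networks (ResNets), in contrast, are fooled with a number of queries that does not depend on the depth.

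## 1 Introduction

The prediction of a neural network can often be reversed by a tiny change of its input [1]. Such adversarial examples are also easy to find, either from gradients or from function values alone [2], and defenses that hide the gradient have repeatedly been broken [3]. Networks with random weights are a standard model for explaining these observations.

One line of research proves that attacks on random networks succeed. Daniely and Schacham [4] treat ReLU networks of decreasing width, and Bubeck et al. [5] treat two layers. Bartlett, Bubeck and Cherapanamjeri [6] treat several layers, under a condition that limits the depth to $O(\log d/\log\log d)$. They also show that some polynomial depth makes the network nearly constant, and they ask how the sensitivity decays in between. Montanari and Wu [7] remove the restrictions on the width. They suggest that a deeper network may still have adversarial examples which a gradient step has more trouble finding. Convolutional networks are studied in [8]. None of these works proves that adversarial examples which do exist are hard to find.

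A second line of research proves hardness for other classifiers. Garg et al. [9] use cryptographic constructions. Głuch and Urbanke [10] define the query complexity of attacks and bound it from below for two learning algorithms on synthetic tasks. For the related problem of optimizing a spherical spin glass, Huang and Sellke [11] identify the limit of Lipschitz algorithms. That class does not contain general adaptive query algorithms.

We determine how many queries are needed to attack a deep random network. Our starting point is the work of Huang, Wang, Tao and Zhao [12] on generalization. They track the kernel recursion of a FFNet near its fixed point, where the correlation between distinct inputs behaves like $1-9\pi^2/(2L^2)$. They also show that scaled ResNets escape this degeneracy. We use the same recursion to measure how little one query reveals about other inputs.

Let $Q_p$ be the number of queries needed to reverse the sign of the output with probability $p$. Let $z_p$ satisfy $\mathbb P(|Z|\le z_p)=p$ for a standard normal $Z$. For sufficiently wide networks we prove the following.

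| Network | Depth | Query complexity |
|---|---|---|
| FFNet | $1\ll L\ll\sqrt d$ | $Q_p=\Theta(L^2)$ |
| FFNet | $\sqrt d\ll L\ll\sqrt{d\log d}$ | $\log\log_d Q_p=\big(\tfrac{2z_p^2}{9\pi^2}+o(1)\big)L^2/d$ |
| ResNet | any | $Q_p=O(1)$ |

In the second regime, adversarial examples lie within distance $d^{-1/2+o(1)}$ of the input. Nevertheless, polynomially many queries do not find an input of the opposite class anywhere on the sphere.

Our estimates for finite width are related to the uniform angle bounds of Buchanan, Gilboa and Wright [13] and to the study of input recovery in [14]. Our attack uses Gaussian minoration over well separated inputs, as Dirksen et al. [15] do to bound Lipschitz constants. The main new ingredients are a bound on how many inputs any low-dimensional subspace of the feature space can be correlated with (Theorem 2), and a chaining argument adapted to the attacker's transcript (Theorem 3).

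**Notations.** We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $B(o,r)$ for a closed ball, and $H(t)=\mathbb P(|Z|\le t)$. The letters $c,C$ denote positive absolute constants that may change between lines. The dimension $d$ is at least an absolute constant. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. Projections are orthogonal. A set is $r$-separated if its points are at distance at least $r$ from each other. A ball of radius $R$ contains at most $(1+2R/r)^d$ such points. For this bound, Bernstein's inequality, Gaussian concentration and the Sudakov–Fernique inequality, see [16].

## 2 Background

**Feedforward Networks.** Let $\sigma(z)=\sqrt2\max(z,0)$. The FFNet of width $m$ and depth $L$ is
$$\Phi_0(y)=y,\qquad \Phi_\ell(y)=m^{-1/2}\sigma(W_\ell\Phi_{\ell-1}(y)),\qquad f(y)=\langle v,\Phi_L(y)\rangle .$$
All weights are independent standard normals. We write
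$$\Phi=\Phi_L,\qquad u=\Phi/\|\Phi\|,\qquad F=\langle v,u\rangle .$$
Wherever $\Phi(y)\neq0$, the value $F(y)$ has the sign of $f(y)$ and is standard normal given the hidden weights.

**Residual Networks.** As in [12], let $\alpha=L^{-\gamma}$ with $\gamma\in[1/2,1]$, and set
$$\Phi_0(y)=m^{-1/2}Ay,\qquad \Phi_\ell=\Phi_{\ell-1}+\frac{\alpha}{m}V_\ell\,\sigma(W_\ell\Phi_{\ell-1}),\qquad f=\langle v,\Phi_L\rangle .$$
The weights are again independent standard normals.

**Dual Kernels.** The dual activation of $\sigma$ [17, 18] satisfies
$$\hat\sigma(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi},\qquad \hat\sigma'(\cos\theta)=1-\frac\theta\pi .$$
It is increasing and convex, and $\hat\sigma(t)\ge t$. It is a power series with nonnegative coefficients summing to one, and so is its $L$-fold iterate $K_L$, the kernel of the FFNet. The normalized kernel of the ResNet is given by $S_0(t)=t$ and
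$$S_\ell=\frac{S_{\ell-1}+\alpha^2\hat\sigma(S_{\ell-1})}{1+\alpha^2}.$$

**Proposition 1** ([12, Theorem 3]). *Fix $y,y'\in\mathbb S$ and $\epsilon<1/2$. If $m\ge C\epsilon^{-2}L^{2-2\gamma}\log(36(L+1)/\delta)$, then with probability at least $1-\delta$ the ResNet satisfies*
$$\big|\langle\Phi_L(y),\Phi_L(y')\rangle-(1+\alpha^2)^LS_L(\langle y,y'\rangle)\big|\le\epsilon .$$

**Attacks.** Fix $x\in\mathbb S$. An attack is a randomized procedure with unlimited computation. It outputs $\hat x\in\mathbb S$ and *succeeds* if $f(\hat x)f(x)<0$. Since $f$ is positively homogeneous, restricting the output to the sphere costs nothing. We use two models.

- A *black-box* attack chooses its query points in advance and sees the values of $f$ there.
- A *grey-box* attack knows all hidden weights. It adaptively chooses vectors $w\in\mathbb R^m$ and sees $\langle v,w\rangle$ exactly.

A value of $f$ costs one grey-box query. An input gradient costs $d$ such queries, as does a surrogate gradient obtained by changing the activation derivatives in the backward pass. We prove lower bounds in the grey-box model and upper bounds in the black-box model. Thus $Q_p$ may be defined in either one.

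## 3 Feature Geometry of Deep Feedforward Networks

The main text contains statements and proof sketches. Complete proofs are in the appendices.

### 3.1 The Kernel at Scale $1/L$

Define $\psi$ on $[0,2]$ by $\psi(r)^2=2-2\hat\sigma(1-r^2/2)$, and let $\psi_L$ be its $L$-fold iterate. Then $K_L(1-r^2/2)=1-\psi_L(r)^2/2$. We remove the constant part of the kernel and magnify the rest:
$$\kappa(t)=L^2\big(K_L(t)-K_L(0)\big)=\sum_{k\ge1}\kappa_kt^k,\qquad \kappa_k\ge0 .$$

**Proposition 2.**

1. *$\psi$ is increasing, and $\psi(r)/r$ is nonincreasing with values in $[2^{-1/2},1]$.*
2. *For $0<r\le2$, $\ \frac1r+\frac L{3\pi}\le\frac1{\psi_L(r)}\le\frac1r+\frac L{3\pi}+C\log(2L)$.*
3. *$\kappa(1)\le9\pi^2/2$, and $\kappa(1-b)\le C/(L\sqrt b)$ for $0<b\le1$.*

Part 2 is the rate found in [12] and [19], made uniform over nearby inputs. The next theorem transfers it to finite width.

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $m\ge C\epsilon^{-2}dL\log(2L/\epsilon)$. With probability at least $1-Ce^{-d}$ over the hidden weights, all $y,y'\in\mathbb S$ satisfy*

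*(a) $\big|\|\Phi(y)\|-1\big|\le\epsilon$;*

*(b) $\big|\|u(y)-u(y')\|-\psi_L(\|y-y'\|)\big|\le\epsilon/L$;*

*(c) $L\|u(y)-u(y')\|\le C\sqrt{L\|y-y'\|}$.*

Call this event $\mathcal G(\epsilon)$. Since $\psi_L\le3\pi/L$, it implies
$$\|u(y)-u(y')\|\le 10/L,\qquad |\langle u(y),u(y')\rangle-K_L(\langle y,y'\rangle)|\le10\epsilon/L^2. \tag{1}$$
Let $\bar u$ be the average of $u$ over $\mathbb S$, and put $\Psi=L(u-\bar u)$. Averaging (1) in each argument gives
$$\big|\langle\Psi(y),\Psi(y')\rangle-\kappa(\langle y,y'\rangle)+\bar\kappa\big|\le40\epsilon, \tag{2}$$
where $\bar\kappa\ge0$ is the spherical average of $\kappa(\langle y,\cdot\rangle)$. In particular, $\|\Psi\|^2\le9\pi^2/2+40\epsilon$.

### 3.2 What a Few Queries Can See

We write the query budget as $d^s$ and assume
$$L\le d,\qquad 2\le s\le d^{1/4},\qquad m\ge d^{s+3}. \tag{3}$$
Under (3), Theorem 1 applies with $\epsilon_s=d^{-s/2-1/4}$.

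**Theorem 2.** *Assume (3) and $\mathcal G(\epsilon_s)$. Let $P$ be any projection of rank at most $d^s$, and let $h,\delta\in(0,1]$. If $A\subset\mathbb S$ is $(h/L)$-separated and $\|P\Psi(y)\|\ge\delta$ for all $y\in A$, then*
$$\log|A|\le d\Big(\tfrac12\log s+\log\tfrac1h+\tfrac C\delta\Big).$$

The whole sphere has entropy about $d\log L$ at scale $1/L$. The part of it that $d^s$ queries can see has entropy only about $\frac d2\log s$.

*Proof Sketch.* Choose a ball in which $A$ is densest, relative to a suitable power of the radius. Its points are then spread over nearly orthogonal directions. Expand $\kappa$ in these directions. If the radius is much larger than $\sqrt s/L$, the terms of degree $O(s)$ have small trace by Proposition 2. The other terms have Frobenius norm $O(d^{-s})$. No projection of rank $d^s$ then captures much variance, so the ball must be small. See Appendix C. ∎

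## 4 Attacking Feedforward and Residual Networks

### 4.1 The Query Complexity of Feedforward Networks

The largest change of $F$ that $d^s$ queries can produce is asymptotically
$$\Lambda(s)=\frac{3\pi}{L}\sqrt{\frac d2\log s}.$$

**Theorem 3.** *Assume (3). For every grey-box attack with at most $d^s$ queries, with probability at least $1-Ce^{-d}$,*
$$|F(\hat x)-F(x)|\le\Lambda(s)+C\sqrt d/L .$$
*The attack therefore succeeds with probability at most $H\big(\Lambda(s)+C\sqrt d/L\big)+Ce^{-d}$.*

*Proof Sketch.* The attacker's posterior mean at an input $y$ is a martingale. Its quadratic variation is the squared length of the projection of $\Psi(y)$ onto the queries. We cut the martingale at dyadic levels of this length. The union bound for a level only has to count inputs that reach it, and Theorem 2 bounds their number for every transcript. See Appendix D. ∎

**Theorem 4.** *Assume (3), $L\ge d^{1/4}$ and $s\to\infty$. There is a black-box attack with at most $d^s$ queries and $\|\hat x-x\|\le\sqrt s/L$ that succeeds with probability at least $H(\Lambda(s))-o(1)$.*

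*Proof Sketch.* At distance slightly less than $\sqrt s/L$ from $x$, the network is close to a polynomial of degree $s/3$. The attack learns this polynomial and optimizes it over $s^{(1/2+o(1))d}$ well separated candidates. See Appendix E. ∎

At smaller depths, far fewer queries are needed.

**Theorem 5.** *Let $L\le\sqrt d$ and $m\ge d^6$. Every grey-box attack with $N$ queries succeeds with probability at most $7((N+1)/L^2)^{1/4}+Ce^{-d}$. For $1\le k<d$, some black-box attack with $2k+1$ queries and $\|\hat x-x\|\le1/L$ succeeds with probability at least $1-Ce^{-ck/L^2}$.*

**Corollary 1.** *Fix $p\in(0,1)$.*

1. *If $1\ll L\ll\sqrt d$ and $m\ge d^6$, then $Q_p=\Theta(L^2)$.*
2. *If $\sqrt d\ll L\ll\sqrt{d\log d}$ and $m\ge d^{\exp(z_p^2L^2/d)}$, then*
$$\log\log_dQ_p=\Big(\frac{2z_p^2}{9\pi^2}+o(1)\Big)\frac{L^2}{d}.$$
3. *If $L\le d$ and $\log_dm\to\infty$, then $Q_p=d^{O(1)}$ if and only if $L=O(\sqrt d)$.*

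*Proof.* Part 1 follows from Theorem 5.

For part 2, fix $\eta\in(0,1)$ and let $\log s_\pm=(1\pm\eta)\frac{2z_p^2L^2}{9\pi^2d}$. Then $s_\pm\to\infty$, condition (3) holds, and $\Lambda(s_\pm)=z_p\sqrt{1\pm\eta}$. Theorems 3 and 4 give $d^{s_-}<Q_p\le d^{s_+}$ for large $d$.

For part 3, if $L/\sqrt d\to\infty$ along a subsequence, Theorem 3 rules out every fixed $s$. Conversely, suppose that $L=O(\sqrt d)$ and $\log_dQ_p\to\infty$ along a subsequence. By Theorem 5, eventually $L\ge d^{1/4}$ along it. Theorem 4, with $s\to\infty$ slowly enough, then gives a contradiction because $\Lambda(s)\to\infty$. ∎

The gap between having adversarial examples and finding them already occurs at polynomial width.

**Corollary 2.** *Fix $k\ge2$. Let $\sqrt d\ll L\ll\sqrt{d\log d}$ and $m\ge d^{k+3}$. With probability $1-o(1)$, some $y$ with $\|y-x\|\le d^{-1/2+o(1)}$ has $f(y)f(x)<0$. Every grey-box attack with $d^k$ queries succeeds with probability $o(1)$.*

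*Proof.* The second claim is Theorem 3. For the first, apply Lemma 4 of Appendix E on $\mathcal G(1/d)$, with $\log s=L\sqrt{(\log d)/d}$. Then $s=d^{o(1)}$ and $\Lambda(s)\to\infty$. ∎

### 4.2 The Query Complexity of Residual Networks

**Theorem 6.** *Consider a ResNet of any depth. Let $0<\rho\le1/256$, $1\le k<d$ and*
$$m\ge Ck^2\rho^{-4}L^{2-2\gamma}(k+\log L).$$
*Some black-box attack with $2k+1$ queries and $\|\hat x-x\|\le2\rho$ succeeds with probability at least $1-Ce^{-ck\rho^2}$.*

*Proof Sketch of the attacks in Theorems 5 and 6.* Both use finite differences along $k$ directions. This works on any scale where the derivative of the kernel stays close to one. The scale is of order $1/L$ for the FFNet and of order one for the ResNet. See Appendix F. ∎

A constant $\rho$ gives $Q_p=O(1)$. Taking $k=d-1$ gives a perturbation of order $d^{-1/2}$ with fewer than $2d$ queries, at every depth.

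## 5 Discussion

In [12], the collapse of the FFNet kernel prevents generalization. The same collapse hides adversarial examples, and its constant $3\pi$ fixes the second exponent of the query complexity. Residual scaling removes both effects.

The lower bounds require the width to exceed the query budget. Some such condition is necessary in the grey-box model, where $m$ queries reveal $v$. Condition (3) is within a factor $d^3$ of this limit.

Several questions remain. We do not determine the polynomial degree of $Q_p$ when $L$ is a constant multiple of $\sqrt d$. The attack of Theorem 4 uses exponential time. Finally, the results are asymptotic and concern random weights, so they give no security guarantee for trained models.

## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] P.-Y. Chen, H. Zhang, Y. Sharma, J. Yi, C.-J. Hsieh. ZOO: Zeroth order optimization based black-box attacks to deep neural networks without training substitute models. AISec, 2017.

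[3] A. Athalye, N. Carlini, D. Wagner. Obfuscated gradients give a false sense of security. ICML, 2018.

[4] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. arXiv:2010.14927.

[5] S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. arXiv:2104.03863.

[6] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.

[7] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209.

[8] A. Daniely, I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415.

[9] S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. ALT, 2020.

[10] G. Głuch, R. Urbanke. Query complexity of adversarial attacks. arXiv:2010.01039.

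[11] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. FOCS, 2022.

[12] K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. arXiv:2002.06262.

[13] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.

[14] The information cost of depth in random ReLU networks. arXiv:2612.30696.

[15] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.

[18] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NIPS, 2016.

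[19] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.

[20] T. Wolff. An improved bound for Kakeya type maximal functions. Rev. Mat. Iberoamericana, 1995.

## A Proof of Proposition 2

**Part 1.** As a function of $r^2$, the quantity $\psi(r)^2$ is increasing and concave. It vanishes at $0$ with slope $1$, and it equals $2$ at $r=2$. This proves part 1, which also implies that $\psi$ is 1-Lipschitz.

**Part 2.** Write $r=2\sin(\theta/2)$. Then
$$\psi(r)^2=r^2-\frac2\pi\int_0^\theta t\sin t\,dt .$$
Since $t\ge2\sin(t/2)$, the integral is at least $r^3/3$. Hence
$$\psi(r)^2\le r^2\Big(1-\frac{2r}{3\pi}\Big)\le r^2\Big(1+\frac r{3\pi}\Big)^{-2}.$$
The integral is also $r^3/3+O(r^4)$. Using $\psi(r)\ge r/\sqrt2$, we obtain
$$\frac1{3\pi}\le\frac1{\psi(r)}-\frac1r\le\frac1{3\pi}+Cr .$$
Summing the left inequality along the orbit gives the lower bound, and in particular $\psi_\ell\le3\pi/\ell$. Inserting this into the sum of the right inequalities gives the upper bound.

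**Part 3.** We have $\kappa(1)=L^2\psi_L(\sqrt2)^2/2\le9\pi^2/2$. Let $j=\lceil3\pi/\sqrt{2b}\rceil$. Part 2 gives $K_j(0)\ge1-b$, so $K_L(1-b)\le K_{L+j}(0)$. For $\ell\ge L$,
$$K_{\ell+1}(0)-K_\ell(0)\le C\psi_\ell(\sqrt2)^3\le C/L^3 .$$
Therefore $\kappa(1-b)\le Cj/L\le C/(L\sqrt b)$. ∎

## B Proof of Theorem 1

### B.1 Lemmas

**Lemma 1.** *If $m\ge CdL\log(2L)$, then with probability at least $1-2e^{-d}$,*
$$L\|\Phi(y)-\Phi(y')\|\le C\sqrt{L\|y-y'\|}$$
*for all $y,y'\in\mathbb S$ with $\|y-y'\|\le1/L$.*

*Proof.* Fix a pair of inputs. Each layer multiplies the squared distance between their features by a factor $T$. Given the earlier layers, $T$ is an average of $m$ independent variables with subexponential norm at most $C$. Its mean is at most $1$, because $\hat\sigma(t)\ge t$. Hence, for $0\le n\le cm$,
$$\mathbb ET^n\le\mathbb Ee^{n(T-1)}\le e^{Cn^2/m}.$$
Take $n=10d\log(2L)$. The assumption on $m$ gives
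$$\mathbb E\|\Phi(y)-\Phi(y')\|^{2n}\le2^n\|y-y'\|^{2n}.$$

Choose nested maximal $(2^{-i}/L)$-separated sets $\mathcal M_i\subset\mathbb S$ for $i\ge0$. By Markov's inequality, all pairs in $\mathcal M_i$ satisfy
$$\|\Phi(y)-\Phi(y')\|\le4\cdot2^{i/2}\|y-y'\|,$$
except with probability at most $(3\cdot2^iL)^{2d}\,2^n(16\cdot2^i)^{-n}\le2^{-i}e^{-d}$.

Suppose this holds for every $i$, and let $\pi_iy$ be a nearest point of $\mathcal M_i$ to $y$. Telescoping and continuity give $\|\Phi(y)-\Phi(\pi_iy)\|\le C2^{-i/2}/L$. If $2^{-i-1}<L\|y-y'\|\le2^{-i}$, the claim follows by passing through $\pi_iy$ and $\pi_iy'$. ∎

**Lemma 2.** *Fix distinct $y,y'\in\mathbb S$. Let $0<\epsilon\le1$ and $m\ge CL/\epsilon^2$. With probability at least $1-CLe^{-c\epsilon^2m/L}$,*
$$\big|\log\|\Phi(y)\|\big|\le\epsilon,\qquad \Big|\log\frac{\|u(y)-u(y')\|}{\psi_L(\|y-y'\|)}\Big|\le\epsilon .$$

*Proof.* First consider one layer applied to unit vectors at distance $r>0$, and call its outputs $U,V$. Put
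$$X_1=\|U\|^2-1,\quad X_2=\|V\|^2-1,\quad X_3=\frac{\|U-V\|^2}{\psi(r)^2}-1,\quad X_4=\frac{\|U\|^2-\|V\|^2}{\psi(r)} .$$
Since $\sigma$ is Lipschitz and $\psi(r)\ge r/\sqrt2$, each $X_i$ is an average of $m$ independent centered variables with subexponential norm at most $C$. Thus $G=\{\max_i|X_i|\le1/4\}$ has probability at least $1-8e^{-cm}$.

The distance $R$ between the normalized outputs satisfies
$$R^2=\frac{\|U-V\|^2-(\|U\|-\|V\|)^2}{\|U\|\|V\|}.$$
Let $\zeta=\log(R/\psi(r))$. On $G$, Taylor expansion gives $|\zeta-Y|\le CY'$, where
$$Y=\frac{X_3}2-\frac{X_1+X_2}4,\qquad Y'=\sum_iX_i^2 .$$
Bernstein's inequality gives $\mathbb P(G,\,Y'>z)\le8e^{-cmz}$. For $1\le t\le cm$, Cauchy–Schwarz therefore yields
$$\mathbb E[e^{\pm t\zeta}1_G]\le\big(\mathbb Ee^{\pm2tY}\big)^{1/2}\big(\mathbb E[e^{CtY'}1_G]\big)^{1/2}\le e^{Ct^2/m}. \tag{4}$$

By homogeneity, this applies conditionally to each layer $\ell$, with corresponding quantities $R_\ell,\zeta_\ell,G_\ell$. Let $E_\ell=\log(R_\ell/\psi_\ell(\|y-y'\|))$, with $E_0=0$. By Proposition 2(1), $E_\ell=E'_{\ell-1}+\zeta_\ell$, where $E'_{\ell-1}$ depends on the earlier layers and $|E'_{\ell-1}|\le|E_{\ell-1}|$. Induction using (4) gives
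$$\mathbb E\big[\cosh(tE_L)1_{G_1\cap\dots\cap G_L}\big]\le e^{CLt^2/m}.$$
Markov's inequality with $t=c\epsilon m/L$ proves the second claim. The first follows in the same way with $\zeta=\frac12\log(1+X_1)$. ∎

### B.2 Proof of Theorem 1

Take a net of $\mathbb S$ with mesh $c\epsilon^2/L$ and at most $(CL/\epsilon^2)^d$ points. Apply Lemma 2, with $\epsilon/100$, to all of its pairs. By the assumption on $m$, the total failure probability is at most $e^{-d}$. Since $\psi_L\le3\pi/L$, statements (a) and (b) hold on the net with $\epsilon/4$.

If $c$ is small enough, Lemma 1 shows that moving to a nearest net point changes $\Phi$ by at most $\epsilon/(100L)$. This proves (a). Normalization is 4-Lipschitz on vectors of norm at least $1/2$, and $\psi_L$ is 1-Lipschitz, so (b) follows. Finally, (c) follows from Lemma 1 when $\|y-y'\|\le1/L$, and from (b) otherwise. ∎

## C Proof of Theorem 2

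If $\delta\le1/\log d$, the bound $|A|\le(3L/h)^d$ suffices. Assume that $\delta>1/\log d$ and $A\neq\emptyset$. Put
$$\lambda=\frac d{\log d},\qquad q=\lceil4s\rceil,\qquad r_0=\frac{C_0\sqrt s}{L\delta^2},$$
where $C_0\ge1$ is a large absolute constant. It is enough to prove
$$|A|\le e^d(1+4r_0L/h)^d. \tag{5}$$
This is the volume bound if $r_0>1/2$, so assume $r_0\le1/2$.

**Step 1. A densest ball.** Choose $o\in\mathbb R^d$ and $r\in[r_0,1]$ to maximize $r^{-\lambda}|A\cap B(o,r)|$. The maximum is attained because $A$ is finite. This selection is borrowed from the "two ends" reduction in harmonic analysis [20].

Comparison with $B(0,1)$ gives
$$|A|\le r^{-\lambda}|A\cap B(o,r)|\le L^\lambda(1+2rL/h)^d .$$
Since $L^\lambda\le e^d$, this proves (5) if $r<2r_0$. We now suppose that $r\ge2r_0$ and derive a contradiction.

**Step 2. Nearly orthogonal directions.** Let $\mu$ be uniform on $A\cap B(o,r)$. By maximality, every ball of radius $r'\in[r/2,r]$ has $\mu$-measure at most $(r'/r)^\lambda$.

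Let $w$ be a unit vector and $0\le t\le1/2$. The points of $B(o,r)$ with $\langle y-o,w\rangle\ge tr$ lie in $B(o+trw,\,r\sqrt{1-t^2})$. Hence
$$\mu\{|\langle y-o,w\rangle|\ge tr\}\le2e^{-\lambda t^2/2}. \tag{6}$$

Choose a unit vector $a$ with $o\in\mathbb Ra$, and write $y=\beta_ya+z_y$ with $z_y\perp a$. Then
$$\|z_y\|^2=\|y-o\|^2-\langle y-o,a\rangle^2 .$$
Outside a set of measure $(3/4)^\lambda+2e^{-\lambda/8}\le1/2$, we have both $\|y-o\|>3r/4$ and $|\langle y-o,a\rangle|<r/2$. Thus
$$A'=\{y\in A\cap B(o,r):\|z_y\|\ge r/2\}$$
has measure at least $1/2$.

Let $\nu$ be uniform on $A'$, and put $\hat z_y=z_y/\|z_y\|$. Applying (6) with $w=\hat z_{y'}$ gives
$$\nu\{y:|\langle\hat z_y,\hat z_{y'}\rangle|\ge t\}\le4e^{-\lambda t^2/8}\qquad(0\le t\le1).$$
We integrate this bound and use $8q/\lambda\le d^{-1/2}$:
$$\mathbb E_{\nu\otimes\nu}\langle\hat z_y,\hat z_{y'}\rangle^{2q}\le4\,q!\,(8/\lambda)^q\le4d^{-2s}. \tag{7}$$

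**Step 3. Splitting the kernel.** Expand
$$\kappa(\langle y,y'\rangle)=\sum_k\kappa_k\sum_{j=0}^k\binom kj(\beta_y\beta_{y'})^{k-j}\langle z_y,z_{y'}\rangle^j .$$
Each term is a positive semidefinite kernel. Let $G_{\rm lo}$ and $G_{\rm hi}$ be the matrices on $A'\times A'$ formed by the terms with $j<q$ and $j\ge q$, divided by $|A'|$.

For a binomial variable $X$ with parameters $(k,b)$,
$$\mathbb P(X<q)\le(1-1/q)^{-(q-1)}\,\mathbb E(1-1/q)^X\le e(1-b/q)^k .$$
Take $b=\|z_y\|^2\ge r^2/4$. Proposition 2(3) gives
$$\operatorname{tr}G_{\rm lo}\le e\,\kappa\Big(1-\frac{r^2}{4q}\Big)\le\frac{C\sqrt s}{Lr}\le\frac{\delta^2}2,$$
provided $C_0$ is large enough.

Since $|\beta_y\beta_{y'}|+\|z_y\|\|z_{y'}\|\le1$, the terms with $j\ge q$ sum to at most $\kappa(1)|\langle\hat z_y,\hat z_{y'}\rangle|^q$ in absolute value. By (7), $\|G_{\rm hi}\|_F\le Cd^{-s}$.

**Step 4. The contradiction.** Let $G$ be the Gram matrix of $(\Psi(y))_{y\in A'}$, divided by $|A'|$. By (2),
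$$G\preceq G_{\rm lo}+G_{\rm hi}+E,\qquad\|E\|_F\le40\epsilon_s .$$
The matrices $G$ and $\Sigma=\mathbb E_\nu\Psi\Psi^\top$ have the same nonzero eigenvalues. So there is a projection $P'$ of rank at most $d^s$, onto leading eigenvectors of $G$, with $\operatorname{tr}(P\Sigma)\le\operatorname{tr}(P'G)$. Consequently,
$$\delta^2\le\operatorname{tr}(P\Sigma)\le\operatorname{tr}G_{\rm lo}+d^{s/2}\big(\|G_{\rm hi}\|_F+\|E\|_F\big)\le\frac{\delta^2}2+Cd^{-1/4}.$$
This contradicts $\delta>1/\log d$ for large $d$. ∎

## D Proof of Theorem 3

### D.1 Notation and Main Idea

Fix hidden weights in $\mathcal G(\epsilon_s)$, and fix the attacker's random seed. By orthogonalizing the queries and adding more if necessary, we may assume that there are $N=\lfloor d^s\rfloor$ orthonormal queries $w_1,\dots,w_N$.

Let $\xi_t=\langle v,w_t\rangle$, let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, and let $P_t$ project onto the span of $w_1,\dots,w_t$. Both $w_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable. By induction, $v-P_tv$ has law $\mathcal N(0,I-P_t)$ given $\mathcal F_t$. In particular, $\xi_t$ is standard normal given $\mathcal F_{t-1}$.

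We will bound the posterior mean $\langle P_Nv,\Psi(y)\rangle$ for all $y$ at once. For $g\in\mathbb R^m$ and $0<a<b$, define
$$X_{a,b}(g)=\sum_{t=1}^N\xi_t\langle w_t,g\rangle\,1\{a<\|P_tg\|\le b\}.$$

### D.2 A Lemma on Adaptive Queries

**Lemma 3.** *Let $\mathcal V\subset\mathbb R^m$ be a fixed finite set, and let $M\ge1$. Suppose that for every projection $P$ of rank $N$, at most $M$ elements of $\mathcal V$ satisfy $\|Pg\|>a$. Then for $z>0$,*
$$\mathbb P\Big(\max_{g\in\mathcal V}|X_{a,b}(g)|>b\sqrt{2(\log M+z)}\Big)\le2e^{-z}.$$

*Proof.* The coefficients of the $\xi_t$ in $X_{a,b}(g)$ are predictable. Their squares sum to at most $b^2$, because $\|P_tg\|^2=\sum_{i\le t}\langle w_i,g\rangle^2$.

Let $\tau$ be the first $t$ with $\|P_tg\|>a$. The event $\{\tau=t\}$ belongs to $\mathcal F_{t-1}$, and on it all coefficients before time $t$ vanish. The exponential martingale started at that time gives
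$$\mathbb P(|X_{a,b}(g)|>\omega,\ \tau=t)\le2e^{-\omega^2/2b^2}\,\mathbb P(\tau=t).$$
If there is no such time, then $X_{a,b}(g)=0$. Now sum over $t$ and $g$, using
$$\sum_g\mathbb P(\|P_Ng\|>a)=\mathbb E\,\#\{g:\|P_Ng\|>a\}\le M .\qquad∎$$

### D.3 Proof of Theorem 3

**Step 1. Nets.** Let $\eta\in(0,1)$ and $h_i=4^{-i}\eta^2$. For $i\ge0$, choose a maximal $(h_i/L)$-separated set $\mathcal N_i\subset\mathbb S$. Put $\mathcal V_0=\Psi(\mathcal N_0)$, and for $i\ge1$ put
$$\mathcal V_i=\{\Psi(y)-\Psi(y'):\ y\in\mathcal N_i,\ y'\in\mathcal N_{i-1},\ \|y-y'\|\le5h_i/L\}.$$
Following nearest net points, we can write every $\Psi(y)$ as a convergent sum $\sum_{i\ge0}g_i$ with $g_i\in\mathcal V_i$.

By Theorem 1(c), the elements of $\mathcal V_i$ for $i\ge1$ have norm at most $C_1\eta2^{-i}$, where $C_1\ge1$ is absolute. Choose $\eta=1/(2C_1\sqrt{\log s})$. This norm bound is then
$$b_i:=\frac{2^{-i-1}}{\sqrt{\log s}}<1,$$
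and we use the same definition for $b_0$.

**Step 2. Counting.** Let $P$ have rank $N$, and let $\delta\le1$. If a difference in $\mathcal V_i$ has projection longer than $\delta$, one of its endpoints has $\|P\Psi\|>\delta/2$. Each net point has at most $11^d$ partners in the other net. By Theorem 2, for all $i\ge0$ the number of $g\in\mathcal V_i$ with $\|Pg\|>\delta$ is at most $M_i(\delta)$, where
$$\log M_i(\delta)=d\Big(\tfrac12\log s+\log\tfrac1{h_i}+\tfrac C\delta\Big).$$
In particular,
$$\log M_0(b_0)\le\frac d2\log s+Cd\sqrt{\log s},\qquad\log M_i(b_{n+1})\le Cd\,2^n\log s\quad(n\ge i).$$

**Step 3. Summation.** Let $b_*=(9\pi^2/2+40\epsilon_s)^{1/2}$, which bounds $\|\Psi\|$. For $g\in\mathcal V_i$,
$$\langle P_Nv,g\rangle=1_{\{i=0\}}X_{b_0,b_*}(g)+\sum_{n\ge i}X_{b_{n+1},b_n}(g).$$
Apply Lemma 3 to the first term with $z=d$, and to each pair $i\le n$ with $z=d+n$. The total failure probability is at most $Ce^{-d}$. Outside the failure events,
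$$\max_{\mathcal V_0}|X_{b_0,b_*}|\le b_*\sqrt{d\log s+Cd\sqrt{\log s}}\le L\Lambda(s)+C\sqrt d,$$
$$\max_{\mathcal V_i}|X_{b_{n+1},b_n}|\le Cb_n\sqrt{d\,2^n\log s}\le C2^{-n/2}\sqrt d .$$
Since $\sum_n(n+1)2^{-n/2}<\infty$, we conclude that
$$\sup_{y\in\mathbb S}|\langle P_Nv,\Psi(y)\rangle|\le L\Lambda(s)+C\sqrt d .$$

**Step 4. The output.** Write
$$L(F(\hat x)-F(x))=\langle P_Nv,\Psi(\hat x)\rangle+\langle v-P_Nv,\Psi(\hat x)\rangle-\langle v,\Psi(x)\rangle .$$
Given $\mathcal F_N$, the second term is a centered Gaussian with variance at most $b_*^2$. The third term is such a Gaussian unconditionally. Both are at most $C\sqrt d$ in absolute value, except with probability $Ce^{-d}$. This proves the first claim.

Success requires $|F(x)|\le|F(\hat x)-F(x)|$, and $F(x)$ is standard normal. This proves the second claim. ∎

## E Proof of Theorem 4

### E.1 Notation and Lemmas

Put $\rho=\sqrt s/(L\log s)$. For unit vectors $w\perp x$, define
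$$y(w)=\sqrt{1-\rho^2}\,x+\rho w. \tag{8}$$
These points are within distance $\sqrt2\rho\le\sqrt s/L$ of $x$. Let $T_0$ be a maximal $((\log s)/L)$-separated set of them.

The corresponding vectors $w$ form a maximal $\varepsilon$-separated subset of a unit sphere in $\mathbb R^{d-1}$, where $\varepsilon=(\log s)^2/\sqrt s$. Their projections to $\mathbb R^{d-2}$ form an $\varepsilon$-net of the unit ball. Hence $\varepsilon^{-(d-2)}\le|T_0|\le(3/\varepsilon)^d$, which gives
$$\log|T_0|=(\tfrac12+o(1))\,d\log s .$$

**Lemma 4.** *Let $L\ge d^{1/4}\ge s\to\infty$. Fix hidden weights in $\mathcal G(\epsilon)$ with $\epsilon=o(1)$, and a set $T\subset T_0$ with $|T|\ge|T_0|/2$. With probability $1-o(1)$ over $v$, for both signs,*
$$\max_{y\in T}\pm(F(y)-F(x))\ge(1-o(1))\Lambda(s).$$

*Proof.* By Proposition 2(2) and Theorem 1(b), distinct points of $T$ satisfy $\|u(y)-u(y')\|\ge(3\pi-o(1))/L$. Use the Sudakov–Fernique inequality to compare with independent Gaussians of standard deviation $(3\pi-o(1))/(\sqrt2L)$. The expected maximum is at least
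$$\frac{3\pi-o(1)}L\sqrt{\log|T|}=(1-o(1))\Lambda(s).$$
By (1), the maximum is a $(10/L)$-Lipschitz function of $v$. Since $10/L=o(\Lambda(s))$, Gaussian concentration completes the proof. ∎

Now let $q=\lfloor s/3\rfloor$ and $n=d^{q+3}$.

**Lemma 5.** *Under the assumptions of Theorem 4, there are points $y_1,\dots,y_n$, a set $T\subset T_0$ with $|T|\ge|T_0|/2$, and coefficients $\omega_i(y)$, none depending on the weights, such that on $\mathcal G(\epsilon_s)$,*
$$\Big\|u(y)-\sum_i\omega_i(y)\Phi(y_i)\Big\|\le\frac C{L\log s}\qquad\text{for all }y\in T.$$

*Proof.* Expand $K_L(1-\rho^2+\rho^2t)=\sum_ja_jt^j$. The coefficients are nonnegative, with
$$\sum_ja_j=1,\qquad\sum_jja_j=\rho^2K_L'(1)=\rho^2 .$$
The Hilbert-space-valued map $\phi(w)=(\sqrt{a_j}\,w^{\otimes j})_{j\ge0}$ satisfies
$$\langle\phi(w),\phi(w')\rangle=K_L(\langle y(w),y(w')\rangle).$$

Equip the unit sphere of $x^\perp$ with the uniform probability measure. Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $q$, and let $\Gamma(w,w')$ be its kernel. Its rank $D$ is at most $d^q$. Rotation invariance gives $\int\Gamma(w,w')^2dw'=D$ for every $w$, and it shows that $\|\phi(w)-\Pi\phi(w)\|$ is constant. Comparing $\Pi\phi$ with the truncation of $\phi$ at degree $q$, we obtain
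$$\|\phi(w)-\Pi\phi(w)\|^2\le\sum_{j>q}a_j\le\rho^2/q .$$

Draw $w_1,\dots,w_n$ independently and uniformly. Set $y_i=y(w_i)$ and $\omega_i(y(w))=\Gamma(w,w_i)/n$. For each $w$, the sum $\sum_i\omega_i\phi(w_i)$ has mean $\Pi\phi(w)$, so
$$\mathbb E\Big\|\phi(w)-\sum_i\omega_i\phi(w_i)\Big\|^2\le\frac{\rho^2}q+\frac Dn,\qquad\mathbb E\Big(\sum_i|\omega_i|\Big)^2\le D .$$
With probability at least $1/2$, both quantities are at most four times these bounds. Some realization of the $w_i$ therefore achieves this for at least half of $T_0$. Fix that realization, and let $T$ be the set of such points.

By (1), every $y\in T$ satisfies
$$\Big\|u(y)-\sum_i\omega_iu(y_i)\Big\|^2\le\frac{4\rho^2}q+\frac{4D}n+(1+2\sqrt D)^2\,\frac{10\epsilon_s}{L^2}\le\frac C{(L\log s)^2}.$$
Here we used $D/n\le d^{-3}$, $D\epsilon_s\le d^{-s/6}$ and $L\le d$. By Theorem 1(a), replacing $u(y_i)$ with $\Phi(y_i)$ adds at most $2\sqrt D\,\epsilon_s\le2d^{-s/3}$ to the norm. ∎

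### E.2 Proof of Theorem 4

The attack queries $x,y_1,\dots,y_n$. For large $s$, this is at most $d^s$ queries. It computes $\hat F(y)=\sum_i\omega_i(y)f(y_i)$ and outputs a minimizer of $\operatorname{sign}(f(x))\hat F(y)$ over $T$.

Fix hidden weights in $\mathcal G(\epsilon_s)$. By Lemma 5 and a Gaussian union bound, with probability $1-o(1)$,
$$\max_T|F-\hat F|\le\frac{C\sqrt{\log|T|}}{L\log s}=o(\Lambda(s)).$$
Together with Lemma 4, this gives
$$\operatorname{sign}(f(x))\,F(\hat x)\le|F(x)|-(1-o(1))\Lambda(s)$$
with probability $1-o(1)$. The right side is negative with probability $H(\Lambda(s))-o(1)$. ∎

## F Proofs of Theorems 5 and 6

### F.1 A Finite Difference Attack

Let $c_0=1/256$, $0<\rho\le c_0$ and $1\le k<d$. Choose orthonormal vectors $e_1,\dots,e_k\perp x$, and define $y(w)$ by (8). For $\varsigma\in\{\pm1\}^k$, put $y_\varsigma=y(k^{-1/2}\sum_i\varsigma_ie_i)$. Let $\mathcal Y$ consist of $x$, the points $y(\pm e_i)$ and the points $y_\varsigma$. Then $|\mathcal Y|\le5^k$.

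**Lemma 6.** *Suppose that $K(1)=1$ and $1-c_0\le K'\le1$ on $[1-2\rho^2,1]$. Let $f=\langle v,\Phi\rangle$, where $\Phi$ is any fixed map with*
$$|\langle\Phi(y),\Phi(y')\rangle-K(\langle y,y'\rangle)|\le\frac{c_0\rho^2}{9k}\qquad(y,y'\in\mathcal Y).$$
*Then some black-box attack with $2k+1$ queries and $\|\hat x-x\|\le2\rho$ succeeds with probability at least $1-Ce^{-ck\rho^2}$.*

*Proof.* Put
$$\Delta_i=\tfrac12\big(\Phi(y(e_i))-\Phi(y(-e_i))\big),\qquad U_\varsigma=\Phi(y_\varsigma)-\Phi(x),\qquad V_\varsigma=k^{-1/2}\sum_i\varsigma_i\Delta_i .$$
First evaluate all inner products using $K$. By the mean value theorem, the $\Delta_i$ are then orthogonal with squared norms in $[(1-c_0)\rho^2,\rho^2]$, and
$$\|U_\varsigma\|^2\le\rho^2+\rho^4,\qquad\|V_\varsigma\|^2\le\rho^2,\qquad\langle U_\varsigma,V_\varsigma\rangle\ge(1-c_0)\rho^2 .$$
These values give $\|U_\varsigma-V_\varsigma\|^2\le3c_0\rho^2$.

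The coefficients of $U_\varsigma-V_\varsigma$ in the features have $\ell_1$ norm at most $3\sqrt k$. The true inner products therefore give $\|U_\varsigma-V_\varsigma\|^2\le4c_0\rho^2$. Similarly, the true Gram matrix of the $\Delta_i$ has eigenvalues in $[\rho^2/2,2\rho^2]$.

The attack queries $x$ and the points $y(\pm e_i)$. It outputs $y_\varsigma$ with $\varsigma_i=-\operatorname{sign}(f(x)\langle v,\Delta_i\rangle)$.

The function $k^{-1/2}\sum_i|\langle v,\Delta_i\rangle|$ is $\sqrt2\rho$-Lipschitz in $v$ and has mean at least $\rho\sqrt{k/\pi}$. It exceeds $\rho\sqrt k/2$ except with probability $e^{-ck}$. Also, except with probability $2^{k+1}e^{-2k}$,
$$\max_\varsigma|\langle v,U_\varsigma-V_\varsigma\rangle|\le4\sqrt{c_0}\,\rho\sqrt k=\rho\sqrt k/4 .$$
On these two events, the attack succeeds whenever $0<|f(x)|<\rho\sqrt k/4$. That condition fails with probability at most $2e^{-ck\rho^2}$. ∎

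### F.2 Proof of Theorem 5

For the lower bound, we may assume $N<L^2$. Fix hidden weights in $\mathcal G(1/2)$. Append the query $u(\hat x)-u(x)$ to the attack, and orthogonalize as in Appendix D.1. By (1),
$$\mathbb E|F(\hat x)-F(x)|\le\frac{10}L\,\mathbb E\|P_{N+1}v\|\le\frac{10\sqrt{N+1}}L=:\mu .$$
By Markov's inequality, the success probability is at most $H(\sqrt\mu)+\sqrt\mu\le2\sqrt\mu$. Adding the failure probability of $\mathcal G(1/2)$ gives the stated bound.

For the attack, let $t\ge1-2\rho^2$, so that $\arccos t\le\pi\rho$. Since $K_\ell(t)\ge t$,
$$1\ge K_L'(t)=\prod_{\ell=0}^{L-1}\Big(1-\frac{\arccos K_\ell(t)}\pi\Big)\ge1-L\rho .$$
Take $\rho=c_0/L$. The accuracy required by Lemma 6 is then at least $c/d^2$. Theorem 1(a) and (1) provide this accuracy when $m\ge d^6$, except with probability $Ce^{-d}$. Lemma 6 now gives the claim. ∎

### F.3 Proof of Theorem 6

Divide the features by $(1+\alpha^2)^{L/2}$, which changes no signs. We have $S_\ell(t)\ge t$ and $L\alpha^2\le1$. For $t\ge1-2\rho^2$, it follows that
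$$1\ge S_L'(t)=\prod_{\ell=0}^{L-1}\Big(1-\frac{\alpha^2}{1+\alpha^2}\cdot\frac{\arccos S_\ell(t)}\pi\Big)\ge1-\rho\ge1-c_0 .$$
Apply Proposition 1 to every pair in $\mathcal Y$, with $\epsilon=c_0\rho^2/(9k)$ and $\delta=e^{-5k}$. The total failure probability is at most $25^ke^{-5k}\le e^{-k}$. Lemma 6 with $K=S_L$ completes the proof. ∎
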